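# A subspace Newton method for a topology optimization problem with degenerate switching points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of the two-dimensional Poisson equation by a source with values in $\{0,1\}$. Amstutz proved the local superlinear convergence of a semismooth Newton method for each fixed regularization parameter $\varepsilon>0$. We replace the unit step by a search in the span of the past Newton directions and residuals. The new method is defined for all $\varepsilon\ge0$, and its states converge from every starting point. Suppose that the target lies in $L^p$, $p>2$, and that the switching function satisfies a measure condition and a Łojasiewicz inequality, which may degenerate at finitely many points. Then a bounded number of iterations squares the residual, and the bound involves $\varepsilon$ only through the constants in these assumptions. This covers optimal shapes with crossings or cusps, where the unregularized optimality system is not even Lipschitz continuous.

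*Keywords:* topology optimization, bang-bang control, Newton method, subspace minimization

*MSC:* 49M15, 49K20, 49K30, 49Q10

## 1. Introduction

Let $D\subset\mathbb R^2$ be a bounded Lipschitz domain, $y^\dagger\in L^2(D)$ and $\nu\in\mathbb R$. We study the problem

$$\text{Minimize}\quad j(u)=\frac12\int_D(y_u-y^\dagger)^2dx+\nu\int_Du\,dx,\qquad u\in L^2(D,\{0,1\}),\tag{1}$$

where the state $y_u=Su\in H^1_0(D)$ solves

$$-\Delta y_u=u.\tag{2}$$

The gradient of $j$ is $g_u=S(y_u-y^\dagger)+\nu$. Amstutz [1] approximates the optimality conditions by the equation

$$F^\varepsilon(u):=u\sqrt{\varepsilon^2+g_u^2}+\min(0,g_u)=0,\qquad\varepsilon>0.\tag{3}$$

His main result [1, Theorem 11] states that the semismooth Newton method for (3) converges superlinearly in $L^2(D)$ if it starts close enough to a solution. The neighborhood given by the proof shrinks to a point as $\varepsilon\to0$, and the case $\varepsilon=0$ is excluded. The approach is extended to semilinear equations and volume constraints in [2].

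For problems with a fixed positive Tikhonov term, globally and superlinearly convergent Newton methods are obtained in [9, 14] from the dual functional. Without regularization, the known rates depend on the switching function $g^*$, the gradient of $j$ at its minimizer over $L^2(D,[0,1])$. The usual assumption (see e.g. [5]) is

$$\mathcal L^2([|g^*|\le t])\le Ct^\kappa\qquad\forall t>0,\tag{4}$$

where $\mathcal L^2$ is the Lebesgue measure and $[\,\cdot\,]$ denotes the subset of $D$ on which a condition holds. For the conditional gradient method, the results of Kunisch and Walter [11] give a linear rate if $\kappa=1$ and algebraic rates if $\kappa<1$.

The closest work to ours is that of D. and G. Wachsmuth [15]. They prove that the signum map is differentiable at $C^1$ functions whose gradient does not vanish on their zero set, under a condition at the boundary. They deduce the local superlinear convergence of Newton's method without regularization. Their assumption implies (4) with $\kappa=1$. It excludes the configurations at which an optimal shape changes topology, such as the nucleation of a component or the merging of two components. When the switching set has a crossing or a cusp, differentiability does fail (Remark 10).

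We keep the linear system of [1], tie its regularization to the residual, and replace the unit step by a finite dimensional convex search. For this method, and from any starting point, Theorem 8 gives the following.

1. For all data and all $\varepsilon\ge0$ the states converge. If $\varepsilon>0$, the controls converge Q-superlinearly in $L^2(D)$, as they do locally in [1].
2. For $\varepsilon=0$ the states still converge Q-superlinearly, provided that (4) holds with $\kappa=1$ outside discs of radius $s$ around finitely many points, with a constant $O(s^{-b})$, $b<2$.
3. If moreover $y^\dagger\in L^p(D)$, $p>2$, and the switching function satisfies a Łojasiewicz inequality, then $O(\log\log(1/\delta))$ iterations give the accuracy $\delta$.

By Theorem 9, the last conclusion holds as soon as $y^\dagger$ and $\Delta y^\dagger$ are bounded, $\nu\ne0$, and (4) holds with some $\kappa>3/4$. It is then uniform for small $\varepsilon\ge0$ and small perturbations of $\nu$. For $\kappa<1$ we know of no earlier rate for the unregularized problem that is better than algebraic. Each iteration requires one Newton system, two Poisson equations, and the search, which can be done without solving any differential equation.

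Several ideas come from earlier work. The dual functional is used as in [9, 14], smoothing only the Jacobian as in [4], and searching over past directions as in [13]. Superlinear convergence by compactness is classical for conjugate gradients [16]. The splitting into smooth and nonsmooth directions is in the spirit of [12], and dimension counts give multistep rates in finite dimension in [3, 7]. The new point is that, although the Newton step may be inaccurate, its error lies, up to higher order terms, in a space whose dimension is at most the number of degenerate points (Lemma 7). The search removes this error without knowing the points or their number.

Section 2 formulates the optimality conditions and Section 3 collects scalar estimates. The method is described and analyzed in Section 4. Its assumptions are derived from (4) in Section 5, and its implementation is discussed in Section 6.

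## 2. Optimality conditions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. The sum of the supremum norm and the Hölder seminorm of exponent $\alpha\in(0,1)$ is denoted by $\|\cdot\|_\alpha$. The operator $S$ is self-adjoint and injective on $L^2(D)$. It is bounded from $L^2(D)$ into $H^{3/2}(D)$ (see [10] and [1, Remark 4]), hence

$$\|Sv\|_{1/2}\le C\|v\|,\qquad Sv=0\ \text{ on }\partial D.\tag{5}$$

By interior regularity [8, Theorems 8.8 and 9.11], $S$ is also bounded from $L^2(D)$ into $C^{0,a}_{\rm loc}(D)$ for all $a<1$, and from $L^p(D)$ into $C^{1,1-2/p}_{\rm loc}(D)$ for $2<p<\infty$.

For $\varepsilon\ge0$ consider the convex function $\varphi_\varepsilon(t)=\sqrt{\varepsilon^2+\min(0,t)^2}$, and set $\Theta_\varepsilon=-\partial\varphi_\varepsilon$. We have $\Theta_0(0)=[0,1]$. In all other cases $\Theta_\varepsilon(t)=\{\theta_\varepsilon(t)\}$, with

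$$\theta_\varepsilon(t)=\frac{-\min(0,t)}{\sqrt{\varepsilon^2+t^2}}\quad(\varepsilon>0),\qquad\theta_0=\chi_{(-\infty,0)}.$$

For $y\in L^2(D)$ we put $g(y)=S(y-y^\dagger)+\nu$.

**Definition 1.** *A pair $(y,u)\in L^2(D)^2$ is admissible if $u\in\Theta_\varepsilon(g(y))$ a.e. in $D$. Its residual is $r=y-Su$.*

The functional

$$\Psi(y)=\frac12\|y\|^2+\int_D\varphi_\varepsilon(g(y))\,dx$$

is continuous and strongly convex. By subdifferential calculus [6], $\partial\Psi(y)$ is the set of residuals of the admissible pairs $(y,u)$.

**Proposition 2.** *For each $\varepsilon\ge0$, exactly one admissible pair $(\bar y,\bar u)$ has zero residual. Set $\bar g=g(\bar y)$.*

1. *If $\varepsilon>0$, then $\bar u$ is the unique solution of (3). If $\varepsilon=0$, it is the unique minimizer of $j$ over $L^2(D,[0,1])$, and it solves (1)-(2) when $\mathcal L^2([\bar g=0])=0$.*
2. *For any admissible pair, the functions $e=y-\bar y$ and $h=g(y)-\bar g=Se$ satisfy*

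$$r-e=S(\bar u-u),\qquad\|e\|\le\|r\|,\qquad\|r-e\|\le\|r\|,\qquad\int_D|u-\bar u||h|\le\|r\|^2.\tag{6}$$

*Proof.* The function $\bar y$ is the minimizer of $\Psi$, and $\bar u$ is unique because $S$ is injective. For $\varepsilon>0$, (3) means that $(Su,u)$ is admissible. For $\varepsilon=0$ and $0\le u\le1$, both terms on the right of

$$j(u)-j(\bar u)=\langle\bar g,u-\bar u\rangle+\tfrac12\|S(u-\bar u)\|^2$$

are nonnegative. This gives assertion 1.

As $\Theta_\varepsilon$ is nonincreasing, $(\bar u-u)h\ge0$. Hence $\langle r,e\rangle=\|e\|^2+\int_D|u-\bar u||h|$, which implies the inequalities in (6). □

## 3. Preliminary material

### 3.1. Pointwise estimates

For $\tau>0$ we set

$$k_\tau(t)=\frac{\tau^2}{(\tau^2+t^2)^{3/2}}\,\chi_{(-\infty,0)}(t),\qquad H_\tau(t)=\frac{\tau}{(\tau+|t|)^2}.$$

The function $k_\tau=-\theta_\tau'$ is a probability density, and $k_\tau\le2H_\tau$.

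**Lemma 3.** *Let $\varepsilon\ge0$, $\lambda>0$ and $|c|\le\lambda$. If $u\in\Theta_\varepsilon(t+c)$ and $u'\in\Theta_\varepsilon(t)$, then $|u-u'|\le18\lambda H_{\varepsilon+\lambda}(t)$.*

*Proof.* If $|t|\le2(\varepsilon+\lambda)$, then $|u-u'|\le\min(1,\lambda/\varepsilon)\le2\lambda/(\varepsilon+\lambda)$, while $H_{\varepsilon+\lambda}(t)\ge1/(9(\varepsilon+\lambda))$. Otherwise $|u-u'|\le4\lambda\varepsilon/t^2$ by the mean value theorem, while $H_{\varepsilon+\lambda}(t)\ge4(\varepsilon+\lambda)/(9t^2)$. □

### 3.2. Linearization across a simple zero

Let $\pi_\varepsilon$ be the measure $k_\varepsilon\,dt$ if $\varepsilon>0$, and the Dirac mass at $0$ if $\varepsilon=0$.

**Lemma 4.** *Let $\varepsilon\ge0$, $0<\alpha<1$, $M\ge1$, $0<\delta\le(2M)^{-2}$ and $\tau=\max(\varepsilon,\delta)$. Let $\psi,h,u:\mathbb R\to\mathbb R$ be measurable, with $\|\psi\|_\alpha\le1$, $\|h\|_\alpha\le M\delta$ and $u(t)\in\Theta_\varepsilon(t+h(t))$ a.e. Then, with an absolute constant $C$,*

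$$\Big|\int(\theta_\varepsilon-u)\psi\,dt-\int h\psi\,d\pi_\varepsilon\Big|\le CM^2\delta^{1+\alpha/4},\tag{7}$$

$$\Big|\int k_\tau(t+h(t))\psi(t)\,dt-\int\psi\,d\pi_\varepsilon\Big|\le CM\delta^{\alpha/4}.\tag{8}$$

*Proof.* We have $\theta_\varepsilon(t)=\pi_\varepsilon((t,\infty))$, and $k_\tau$ has total variation $2/\tau$. Fubini's theorem therefore gives

$$\int\big(\theta_\varepsilon(t)-\theta_\varepsilon(t+c)\big)dt=c,\qquad\int\sup_{|c|\le\lambda}|k_\tau(t+c)-k_\tau(t)|\,dt\le\frac{4\lambda}\tau.\tag{9}$$

Suppose first that $\varepsilon\ge\sqrt\delta$. Then $\tau=\varepsilon$ and $\theta_\varepsilon(t)-u(t)=h(t)\int_0^1k_\varepsilon(t+\xi h(t))\,d\xi$. By (9) with $\lambda=M\delta$, the left-hand sides of (7) and (8) are at most $4M^2\delta^{3/2}$ and $4M\delta^{1/2}$.

Suppose now that $\varepsilon<\sqrt\delta$, so that $\delta\le\tau\le\sqrt\delta$. Put $T=\delta^{1/4}$ and note that $|h|\le T/2$. In the integrals with respect to $dt$ we replace $u(t)$, $h$ and $\psi$ by $\theta_\varepsilon(t+h(0))$, $h(0)$ and $\psi(0)$. They become $h(0)\psi(0)$ and $\psi(0)$. We estimate the errors made.

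For $|t|>T$ and $|c|\le M\delta$, both $k_\tau(t+c)$ and $|\theta'_\varepsilon(t+c)|$ are at most $8\delta|t|^{-3}$. Before and after the replacement, this region thus contributes $O(M\delta^{3/2})$ in (7) and $O(\delta^{1/2})$ in (8).

On $[-T,T]$ we have $|h-h(0)|\le\lambda:=M\delta T^\alpha$. Both $u(t)$ and $\theta_\varepsilon(t+h(0))$ lie a.e. between the two values $\theta_\varepsilon(t+h(0)\pm\lambda)$. By (9), freezing $h$ costs at most $2\lambda$ in (7) and $4\lambda/\tau\le4MT^\alpha$ in (8). Freezing $\psi$ afterwards costs at most $M\delta T^\alpha$ and $T^\alpha$, respectively.

Finally, the probability measure $\pi_\varepsilon$ has mass $O(\delta^{1/2})$ outside $[-T,T]$. Hence the integrals with respect to $\pi_\varepsilon$ differ from $h(0)\psi(0)$ and $\psi(0)$ by $O(M\delta T^\alpha)$ and $O(T^\alpha)$. □

## 4. Description and analysis of the method

### 4.1. The algorithm

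Given an admissible pair with residual $r\ne0$, we define the Newton direction $d$ by

$$d+S(w\,Sd)=-r,\qquad w=k_\tau(g(y)),\qquad\tau=\max(\varepsilon,\|r\|).\tag{10}$$

When $\tau=\varepsilon$, the function $w$ is the weight [1, (20)] evaluated at $u$ and $g(y)$. Since $w$ is bounded and nonnegative, (10) has a unique solution. It satisfies $\|d\|^2+\int_Dw(Sd)^2=-\langle r,d\rangle$, whence

$$\|d\|\le\|r\|,\qquad\|r+d\|\le\|r\|,\qquad\int_Dw(Sd)^2\le\|r\|^2.\tag{11}$$

**Algorithm.** Fix $\varepsilon\ge0$, choose any admissible pair $(y_0,u_0)$, and set $W_0=\{0\}$. For $n=0,1,\dots$ do the following.

1. Compute $r_n=y_n-Su_n$, and stop if $r_n=0$.
2. Compute $d_n$ by (10), and set $W_{n+1}=W_n+\operatorname{span}\{r_n,d_n\}$.
3. Choose an admissible pair $(y_{n+1},u_{n+1})$ such that

$$y_{n+1}\in y_0+W_{n+1},\qquad\operatorname{dist}(r_{n+1},W_{n+1})\ge\tfrac12\|r_{n+1}\|.\tag{12}$$

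Step 3 is always possible, because at its minimizer over $y_0+W_{n+1}$ the functional $\Psi$ has a subgradient orthogonal to $W_{n+1}$. Condition (12) allows this minimization to be inexact. If the algorithm stops, we continue the sequences as constants.

### 4.2. Assumptions

Let $Z\subset D$ be a possibly empty set of at most $m$ points, and put

$$\rho=\min(1,\operatorname{dist}(\cdot,Z)),\qquad\hat\rho=\min(1,\operatorname{dist}(\cdot,Z\cup\partial D)).$$

**(A1)** There are $K>0$ and $b\in[0,2)$ such that

$$\mathcal L^2([|\bar g|\le t]\cap[\rho\ge s])\le K\,t\,s^{-b}\qquad\forall t>\varepsilon,\quad\forall s\in(0,1].$$

**(A2)** We have $y^\dagger\in L^p(D)$ for some $p\in(2,\infty)$, and there are $K>0$ and $\beta\ge0$ such that

$$|\bar g|+|\nabla\bar g|\ge K^{-1}\hat\rho^{\,\beta}\quad\text{in }D.$$

For $\varepsilon>0$, (A1) always holds with $Z=\emptyset$ and $K=\mathcal L^2(D)/\varepsilon$. For $\varepsilon=0$ and $Z=\emptyset$ it is (4) with $\kappa=1$. For $\varepsilon=0$ and any $Z$, it implies that $\bar u$ solves (1)-(2).

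In this section, constants may depend on $D$, $m$, $K$, $b$ and a lower bound for $\operatorname{dist}(Z,\partial D)$. When (A2) is assumed, they may also depend on $\beta$, $p$ and a bound for $\|y^\dagger\|_{L^p}$. They do not otherwise depend on $\varepsilon$ or $\nu$, nor on the starting point.

### 4.3. Estimates near the degenerate points

Throughout this subsection (A1) is assumed. We introduce

$$X=\{v\in L^2(D):Sv=0\text{ on }Z\},\qquad\omega(x)=\sup\{|Sv(x)|:v\in X,\ \|v\|\le1\}.$$

The space $X$ is closed and $\dim X^\perp\le m$. Let $P$ be the orthogonal projection onto $X$, and set

$$a=\frac{2+b}4<1,\qquad\sigma=\frac{2-b}{2+b}\in(0,1],$$

so that $b/a=2-2\sigma$. By (5) and interior regularity,

$$\omega\le C\hat\rho^{1/2},\qquad\omega\le C\rho^a.\tag{13}$$

**Lemma 5.** *For every admissible pair with $r\neq0$ and every $s>0$,*

$$\int_{[\omega\le s]}\omega|u-\bar u|\le Cs^\sigma\|r\|,\qquad\int_{[\omega\le s]}\omega^2w\le Cs^{2\sigma}.\tag{14}$$

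*Moreover $\|u-\bar u\|_{L^1}\le C\|r\|^{1/2}$.*

*Proof.* Let $\tau'\ge\varepsilon$ be positive. The layer cake formula and (A1) give, for $0<s\le1$,

$$\int_{[\rho\ge s]}H_{\tau'}(\bar g)\le\int_0^\infty\frac{2\tau'}{(\tau'+t)^3}\,K(\tau'+t)s^{-b}\,dt=2Ks^{-b}.\tag{15}$$

Now let $s>0$ be arbitrary. For $i\ge0$ put $s_i=2^{-i}s$ and $A_i=[s_i/2<\omega\le s_i]$. By (13), $\rho\ge cs_i^{1/a}$ on $A_i$, so that

$$s_i^2\int_{A_i}H_{\tau'}(\bar g)\le Cs_i^{2\sigma}.\tag{16}$$

Since $|h|\le C\|r\|\le C\tau$, we have $w\le2H_\tau(\bar g+h)\le CH_\tau(\bar g)$. Summing (16) over $i$ proves the second inequality in (14).

For the first one, let $\lambda>0$. By (6), the integral of $\omega|u-\bar u|$ over $[|h|>\lambda\omega]$ is at most $\|r\|^2/\lambda$. On $A_i\cap[|h|\le\lambda\omega]$, Lemma 3 gives

$$\omega|u-\bar u|\le18\lambda s_i^2H_{\varepsilon+\lambda s_i}(\bar g).$$

By (16), the integral over $[\omega\le s]$ is thus at most $\|r\|^2/\lambda+C\lambda s^{2\sigma}$. We choose $\lambda=\|r\|s^{-\sigma}$.

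Lastly, Lemma 3 and (15) yield $\|u-\bar u\|_{L^1}\le C\|r\|s^{-2}+m\pi s^2$ for $0<s\le1$. If $\|r\|\le1$ we take $s=\|r\|^{1/4}$. Otherwise the claim follows from $|u-\bar u|\le1$. □

**Lemma 6.** *There is a nonnegative function $\eta$ on the unit sphere of $L^2(D)$ with the following properties.*

1. *For every admissible pair with $r\ne0$ and every unit vector $q$,*
$$|\langle r-e,q\rangle|+|\langle r+d,q\rangle|\le\eta(q)\|r\|.$$
2. *Every orthonormal family $(q_n)$ satisfies $\sum_n\eta(q_n)^{12/\sigma}\le C$.*

*Proof.* We take $\eta(q)=C_1(\|Sq\|_{L^\infty}+\|q-Pq\|)^{\sigma/2}$ with $C_1$ large enough.

Set $v=Pq$ and $M=\|Sv\|_{L^\infty}$. Then $M\le C(\|Sq\|_{L^\infty}+\|q-v\|)$, and in particular $M$ is bounded. We have $|Sv|\le\omega$ in $D$ and $|Sv|\le\sqrt M\,\omega$ on $[\omega>\sqrt M]$. Applying (14) with $s=\sqrt M$ and with $s=\sup\omega$, we obtain

$$\int_D|u-\bar u||Sv|\le CM^{\sigma/2}\|r\|,\qquad\int_Dw(Sv)^2\le CM^\sigma.$$

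Recall that $r-e=S(\bar u-u)$ and $r+d=-S(wSd)$. The Cauchy-Schwarz inequality and (11) give

$$|\langle r-e,v\rangle|+|\langle r+d,v\rangle|\le CM^{\sigma/2}\|r\|.$$

By (6) and (11), the component $q-v$ contributes at most $2\|r\|\|q-v\|$. This proves assertion 1.

For each $x$, Bessel's inequality applied to the functional $v\mapsto Sv(x)$ gives $\sum_n|Sq_n(x)|^2\le C$. Therefore

$$\sum_n\|Sq_n\|^2\le C,\tag{17}$$

with a constant depending only on $D$. The extension of $Sq_n$ by zero is uniformly $\frac12$-Hölder continuous. Its modulus thus exceeds half of its maximum on a disc of radius $c\|Sq_n\|_{L^\infty}^2$, whence $\|Sq_n\|^6_{L^\infty}\le C\|Sq_n\|^2$. Also $\sum_n\|q_n-Pq_n\|^2\le\dim X^\perp\le m$. Assertion 2 follows. □

### 4.4. Accuracy of the Newton step

The error after a unit Newton step is $e+d$. The next lemma locates it near a space of dimension at most $m$.

**Lemma 7.** *Assume (A1) and (A2). There are constants $\gamma,\delta_*>0$ such that, for each $\delta\in(0,\delta_*]$, there is a subspace $V_\delta\subset L^2(D)$ with $\dim V_\delta\le m$ and*

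$$\operatorname{dist}(e+d,V_\delta)\le\delta^{1+\gamma}$$

*for all admissible pairs with $0<\|r\|\le\delta$.*

*Proof.* Let $\alpha=\min(1/2,1-2/p)$ and $s\in(0,1/2]$. We write $\Lambda$ for a quantity of the form $Cs^{-C}$, which may grow from one occurrence to the next. The proof has three steps.

**1.** We first construct a reference measure. On a disc of radius $s/2$ centered in $[\hat\rho\ge s]$, the rescaled interior estimate gives $\|\nabla\bar g\|_\alpha\le\Lambda$. By (A2), we can therefore choose $\ell=1/\Lambda\le s/8$ with the following property. If an axis-parallel square $Q$ of side $2\ell$ meets $[\hat\rho\ge s]$, then one of the functions $|\bar g|$, $|\partial_1\bar g|$, $|\partial_2\bar g|$ is at least $s^\beta/(6K)$ throughout $Q$.

Consider the bilinear nodal functions $\zeta_Q$ of the grid $\ell\mathbb Z^2$ whose support $Q$ meets $[\hat\rho\ge s]$. There are at most $\Lambda$ of them. Their sum $\zeta$ takes values in $[0,1]$ and equals $1$ on $[\hat\rho\ge s]$. We define a finite nonnegative measure, independent of the admissible pair, by

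$$\mu=\zeta\,k_\varepsilon(\bar g)\,dx\quad(\varepsilon>0),\qquad\mu=\frac{\zeta}{|\nabla\bar g|}\,\mathcal H^1|_{[\bar g=0]}\quad(\varepsilon=0).$$

**2.** We claim that, if $0<\|r\|\le1/\Lambda$ and $\|\psi\|_\alpha\le1$, then

$$\begin{aligned}\Big|\int_D\zeta(\bar u-u)\psi\,dx-\int h\psi\,d\mu\Big|&\le\Lambda\|r\|^{1+\alpha/4},\\ \Big|\int_D\zeta w\psi\,dx-\int\psi\,d\mu\Big|&\le\Lambda\|r\|^{\alpha/4}.\end{aligned}\tag{18}$$

It suffices to treat the contribution of a single $\zeta_Q$. Note that $\|h\|_\alpha\le C\|r\|$.

Suppose that $|\bar g|\ge s^\beta/(6K)$ on $Q$. Then $|h|\le|\bar g|/2$ there. With the convention $k_0=0$, the function $(\tau,t)\mapsto k_\tau(t)$ is $C^1$ for $\tau\ge0$ and $t\ne0$, with gradient bounded by $Ct^{-2}$. Since $0\le\tau-\varepsilon\le\|r\|$, we obtain on $Q$

$$|\bar u-u-k_\varepsilon(\bar g)h|\le\Lambda\|r\|^2,\qquad|w-k_\varepsilon(\bar g)|\le\Lambda\|r\|.$$

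This settles the first case.

Otherwise we may assume that $|\partial_2\bar g|\ge s^\beta/(6K)$ on $Q$. For fixed $x_1$ we use $t=\bar g(x_1,x_2)$ as a variable in place of $x_2$. The measure $\zeta_Q\,dx$ and the corresponding part of $\mu$ become

$$\frac{\zeta_Q}{|\partial_2\bar g|}\,dx_1\,dt\qquad\text{and}\qquad\frac{\zeta_Q}{|\partial_2\bar g|}\,dx_1\,d\pi_\varepsilon(t).$$

As functions of $t$, we extend $\zeta_Q\psi/|\partial_2\bar g|$ to $\mathbb R$ by zero, and $h$ by constants. The map $t\mapsto x_2$ is $\Lambda$-Lipschitz and $\zeta_Q$ vanishes on $\partial Q$. Hence the norms $\|\cdot\|_\alpha$ of these extensions are at most $\Lambda$ and $\Lambda\|r\|$. Lemma 4, applied with $\|r\|$ in place of $\delta$, and an integration in $x_1$ prove (18).

**3.** Define a bounded self-adjoint operator $L\ge I$ on $L^2(D)$ by

$$\langle Lf,v\rangle=\langle f,v\rangle+\int Sf\,Sv\,d\mu,$$

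and put $V=L^{-1}X^\perp$. For any $f$ we have $f-L^{-1}PLf\in V$, hence $\operatorname{dist}(f,V)\le\|PLf\|$.

Take $f=e+d=-S(\bar u-u+wSd)$, and let $v\in X$ with $\|v\|\le1$. Then

$$\begin{aligned}-\langle Lf,v\rangle={}&\int_D(1-\zeta)(\bar u-u+wSd)\,Sv\,dx\\&+\Big(\int_D\zeta(\bar u-u)\,Sv\,dx-\int h\,Sv\,d\mu\Big)\\&+\Big(\int_D\zeta w\,Sd\,Sv\,dx-\int Sd\,Sv\,d\mu\Big).\end{aligned}$$

By (13), $1-\zeta$ vanishes outside $[\omega\le C\sqrt s]$. The first term is thus bounded by $Cs^{\sigma/2}\|r\|$, by (14), (11) and the Cauchy-Schwarz inequality. To the other two we apply (18), using $\|Sv\|_\alpha\le C$ and $\|Sd\,Sv\|_\alpha\le C\|r\|$. For some constant $C_2\ge1$ this gives

$$\operatorname{dist}(e+d,V)\le C_2\big(s^{\sigma/2}+s^{-C_2}\|r\|^{\alpha/4}\big)\|r\|\qquad\text{if }0<\|r\|\le s^{C_2}/C_2.$$

We choose $s=\delta^{\alpha/(8C_2)}$ and $V_\delta=V$. The lemma follows for small $\delta$, with $\gamma=\alpha\sigma/(32C_2)$. □

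### 4.5. Convergence

We set $R_n=\min_{0\le k\le n}\|r_k\|$, and recall from (6) that $\|y_n-\bar y\|\le\|r_n\|$.

**Theorem 8.** *Let $\varepsilon\ge0$, and start the algorithm from any admissible pair.*

1. *We have $\sum_{n\ge1}\|r_n\|^2\le C$, with $C$ depending only on $D$. In particular $y_n\to\bar y$ in $L^2(D)$.*
2. *If (A1) holds, then $\|y_{n+1}-\bar y\|=o(\|y_n-\bar y\|)$ and, for $n\ge1$,*
$$R_n\le Cn^{-\sigma n/13},\qquad\|u_n-\bar u\|_{L^1}\le C\|r_n\|^{1/2}.$$
*If $\varepsilon>0$, so that (A1) is automatic, then also $\|u_{n+1}-\bar u\|=o(\|u_n-\bar u\|)$.*
3. *If (A1) and (A2) hold, then there is an integer $N$ such that*
$$R_{n+N}\le\min(R_n,1/2)^2\qquad\forall n\ge0.\tag{19}$$
*In particular $R_{kN}\le2^{-2^k}$ for all $k\ge1$.*

*The constants $C$ and $N$ depend only on the quantities listed in Section 4.2.*

*Proof.* We only consider indices at which the algorithm has not stopped, the remaining cases being trivial. There are four steps.

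**1.** Let $q_n$ be the normalized projection of $r_n$ onto $W_n^\perp$. As $q_n\in W_{n+1}$, the family $(q_n)$ is orthonormal. By (12),

$$\langle r_n,q_n\rangle\ge\tfrac12\|r_n\|.\tag{20}$$

For $n\ge1$ the function $y_n-Su_{n-1}=y_n-y_{n-1}+r_{n-1}$ belongs to $W_n$, so

$$\langle y_n,q_n\rangle=\langle Su_{n-1},q_n\rangle.\tag{21}$$

Consequently $\|r_n\|\le2\langle u_{n-1}-u_n,Sq_n\rangle\le2\|Sq_n\|_{L^1}$. Assertion 1 follows from (17), whose proof does not use (A1).

**2.** From now on we assume (A1). Put $\eta_n=\eta(q_n)$, and call the index $n$ *good* if $\eta_n\le1/4$. By Lemma 6, $\eta_n\to0$, and the number of indices which are not good is at most a constant $N_0$.

The distances

$$\delta_n=\operatorname{dist}(\bar y,y_0+W_n)=\operatorname{dist}(e_n,W_n)$$

are nonincreasing and satisfy $\delta_n\le\|e_n\|\le\|r_n\|$. Hence $\delta_n\le R_n$.

If $n$ is good, then (20) and Lemma 6 give $\langle e_n,q_n\rangle\ge\|r_n\|/4$ and $-\langle d_n,q_n\rangle\ge\|r_n\|/4$. Since $q_n\perp W_n$, we deduce

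$$\|r_n\|\le4\langle e_n,q_n\rangle\le4\delta_n,\qquad\operatorname{dist}(d_n,W_n)\ge\tfrac14\|r_n\|.\tag{22}$$

For any $n$, one of the indices $n,\dots,n+N_0$ is good. Therefore

$$R_{n+N_0}\le4\delta_n\qquad\forall n\ge0.\tag{23}$$

**3.** By (21),

$$\langle e_n,q_n\rangle=\langle u_{n-1}-\bar u,Sq_n\rangle=\langle e_{n-1}-r_{n-1},q_n\rangle.\tag{24}$$

If $n-1$ and $n$ are good, then (22), (24) and Lemma 6 yield

$$\delta_n\le\|e_n\|\le\|r_n\|\le4\eta_n\|r_{n-1}\|\le16\eta_n\delta_{n-1}\le16\eta_n\|e_{n-1}\|.\tag{25}$$

Thus the states converge Q-superlinearly. If $\varepsilon>0$, then $\theta_\varepsilon$ is $\varepsilon^{-1}$-Lipschitz. For good $n$, (22) and (24) give

$$\|u_n-\bar u\|\le C\varepsilon^{-1}\|r_n\|\le C\varepsilon^{-1}\|Sq_n\|\,\|u_{n-1}-\bar u\|.$$

Since $\|Sq_n\|\to0$, the controls converge Q-superlinearly as well.

Inequality (25) holds for at least $l=n-1-2N_0$ of the indices $2,\dots,n$, and $\delta_1\le C$ by assertion 1. If $l\ge1$, Lemma 6 and the inequality of arithmetic and geometric means give

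$$\delta_n\le C\,16^l\,(C/l)^{\sigma l/12}.$$

With (23), this proves the bound on $R_n$ for $n$ larger than a constant. Assertion 1 covers the other values of $n$. The $L^1$ estimate is contained in Lemma 5, so assertion 2 is proved.

**4.** Assume also (A2). Let $N_1=N_0+m+1$, and let $n$ be such that $\delta:=4\delta_n\le\delta_*$. There are good indices $n_0<\dots<n_{m+1}$ in $\{n,\dots,n+N_1\}$, and $\|r_{n_i}\|\le\delta$ by (22). Set

$$f_i=e_{n_i}+d_{n_i}\quad(0\le i\le m+1),\qquad v_i=f_i-f_0\quad(1\le i\le m+1).$$

We estimate in two ways the volume $\mathcal V$ of the parallelepiped spanned by $v_1,\dots,v_{m+1}$.

The vectors $v_1,\dots,v_{i-1}$ and $v_i-d_{n_i}$ belong to $W_{n_i}$. By (22), the distance from $v_i$ to the span of its predecessors is at least $\|r_{n_i}\|/4\ge\delta_{n+N_1}/4$. Hence

$$\mathcal V\ge(\delta_{n+N_1}/4)^{m+1}.$$

On the other hand, $\mathcal V$ is the product of the singular values of the map $c\in\mathbb R^{m+1}\mapsto\sum_ic_iv_i$. They are all at most $C\delta$, because $\|f_i\|\le2\delta$. By Lemma 7, this map lies within $C\delta^{1+\gamma}$ of a map with values in $V_\delta$, which has rank at most $m$. The smallest singular value is therefore at most $C\delta^{1+\gamma}$, and

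$$\mathcal V\le C\delta^{m+1+\gamma}.$$

It follows that $\delta_{n+N_1}\le C\delta_n^{1+\gamma/(m+1)}$. Thus there are constants $\lambda>1$ and $\hat\delta\in(0,1/4]$ such that

$$\delta_n\le\hat\delta\quad\Longrightarrow\quad\delta_{n+N_1}\le\delta_n^\lambda.$$

Assertion 1 gives $\delta_n\le C/\sqrt n$, so $\delta_{N_2}\le\hat\delta$ for some constant $N_2$. Choose an integer $k$ with $\lambda^k\ge3$, and set $N=N_2+kN_1+N_0$. By (23), for every $n\ge0$,

$$R_{n+N}\le4\delta_{n+N_2+kN_1}\le4\delta_{n+N_2}^3\le\delta_{n+N_2}^2\le\min(R_n,1/4)^2.$$

This proves (19). □

## 5. The case of regular targets

For regular targets, both assumptions follow from (4) and are stable under perturbation.

**Theorem 9.** *Let $y^\dagger$ and $\Delta y^\dagger$ belong to $L^\infty(D)$, and let $\nu_0\ne0$. Suppose that the switching function $g^*$ associated with $(\varepsilon,\nu)=(0,\nu_0)$ satisfies (4) for some $\kappa>3/4$. Then there is $\varepsilon_0>0$ such that all conclusions of Theorem 8 hold, with the same constants $C$ and $N$, whenever $0\le\varepsilon\le\varepsilon_0$ and $|\nu-\nu_0|\le\varepsilon_0$.*

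*Proof.* We verify (A1) and (A2) with $b=3/2$, $\beta=3$ and uniform constants. The set $Z$ will depend on $(\varepsilon,\nu)$.

**1.** The functionals $\Psi$ for $(\varepsilon,\nu)$ and $(0,\nu_0)$ differ by at most $\mathcal L^2(D)(\varepsilon+|\nu-\nu_0|)$. By strong convexity and (5), $\bar g\to g^*$ uniformly as $(\varepsilon,\nu)\to(0,\nu_0)$.

The functions $\Delta\bar g=y^\dagger-\bar y$ and $\Delta^2\bar g=\Delta y^\dagger+\bar u$ are uniformly bounded. Interior estimates then bound $\bar g$ in $C^{3,\alpha}_{\rm loc}(D)$ for every $\alpha<1$, so $\bar g\to g^*$ in $C^3_{\rm loc}(D)$. Since $g^*=\nu_0$ on $\partial D$, the set $[g^*=0]$ is compact in $D$.

**2.** Take a zero of $g^*$ at which $\nabla g^*=0$, and place the origin there. If the Hessian vanished, then $|g^*|\le C|x|^3$ near $0$, and $\mathcal L^2([|g^*|\le t])\ge ct^{2/3}$ for small $t$, contrary to (4). After a rotation we therefore have $\partial_{12}g^*(0)=0$ and $\partial_{22}g^*(0)\ne0$.

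If $\partial_1^2g^*(0)=\partial_1^3g^*(0)=0$, then Taylor's formula gives, near $0$,

$$|g^*|\le C(x_2^2+x_1^2|x_2|+|x|^{3+\alpha})\le C(x_2^2+|x_1|^{3+\alpha}).$$

The measure in (4) is then at least $ct^{1/2+1/(3+\alpha)}$, which is impossible for $\alpha$ close to $1$. Hence $\partial_1^kg^*(0)\ne0$ for some $k\in\{2,3\}$.

**3.** Let $Q=(-l,l)^2$, with $l\le1$ small. For $\bar g$ close to $g^*$ in $C^3(\bar Q)$, we have $|\partial_{22}\bar g|\ge c$ on $\bar Q$. Moreover the zero set of $\partial_2\bar g$ in $\bar Q$ is the graph of a $C^2$ function $\xi$ on $[-l,l]$, with $|\xi'|\le1$.

Put $f(t)=\bar g(t,\xi(t))$. As $f'(t)=\partial_1\bar g(t,\xi(t))$, the function $f$ is $C^3$ and depends continuously on $\bar g$ in that norm. For $\bar g=g^*$ we have $\xi(0)=\xi'(0)=0$ and $f^{(k)}(0)=\partial_1^kg^*(0)$. Reducing first $l$ and then $\varepsilon_0$, we may assume that $|f^{(k)}|\ge c$ on $[-l,l]$.

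Let $T$ consist of $\pm l$ and the zeros of $f,\dots,f^{(k-1)}$. By Rolle's theorem it has at most eight points. Between two consecutive ones, $f,\dots,f^{(k)}$ have constant signs. So for $i<k$ and $t\notin T$, the value $|f^{(i)}(t)|$ is at least the integral of $|f^{(i+1)}|$ over one of the two intervals of length $\operatorname{dist}(t,T)/2$ adjacent to $t$. A descending induction on $i$ gives

$$|f(t)|\ge c\operatorname{dist}(t,T)^k\ge c\operatorname{dist}(t,T)^3.$$

We include the points $(t,\xi(t))$, $t\in T$, in $Z$. For $x\in Q$ and $z=x_2-\xi(x_1)$, we then have

$$\rho(x)\le2\operatorname{dist}(x_1,T)+|z|,\qquad|\partial_2\bar g(x)|\ge c|z|,\qquad|f(x_1)|\le|\bar g(x)|+Cz^2.$$

Consequently

$$\rho^3\le C\big(|\bar g|+|\partial_2\bar g|^2\big)\quad\text{in }Q.\tag{26}$$

As $\nabla\bar g$ is bounded on $Q$, this gives the inequality of (A2) in $Q$.

Consider now $A=Q\cap[|\bar g|\le t]\cap[\rho\ge s]$. If $t\le cs^3$ with $c$ small, then $|\partial_2\bar g|\ge cs^{3/2}$ on $A$, by (26). On each vertical segment $\bar g$ has at most two intervals of monotonicity, so $\mathcal L^2(A)\le Cts^{-3/2}$. If $t>cs^3$, the bound $|\partial_{22}\bar g|\ge c$ gives $\mathcal L^2(A)\le C\sqrt t\le Cts^{-3/2}$. Thus the inequality of (A1) holds in $Q$.

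**4.** Around a zero of $g^*$ with nonzero gradient, there is a square on which a partial derivative of $\bar g$ stays away from $0$. Both inequalities are immediate there. Finitely many squares of the two kinds cover $[g^*=0]$, and we let $Z$ consist of the points selected in them. Outside these squares $|\bar g|\ge c$ when $\varepsilon_0$ is small. This proves (A1) and (A2), with uniform bounds on the cardinality of $Z$ and on its distance to $\partial D$. □

**Remark 10.** Every $g^*\in C^\infty(\bar D)$ equal to $\nu_0$ on $\partial D$ is a switching function. It suffices to take $y^\dagger=S\chi_{[g^*<0]}+\Delta g^*$, for which $y^\dagger$ and $\Delta y^\dagger$ are bounded.

Theorem 9 therefore covers any finite number of nucleation points $\pm(x_1^2+x_2^2)$, crossings $x_1x_2$ and cusps $x_2^2-x_1^3$, the other zeros being regular. These contribute amounts of order $t$, $t\log(1/t)$ and $t^{5/6}$ to the measure in (4). All three are excluded in [15], and for the last two (4) fails with $\kappa=1$.

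In these last two cases, choose $\psi\in C_c^\infty(D,[0,1])$ equal to $1$ near $[g^*=0]$, and put $v=-\Delta\psi$. For $\varepsilon=0$ and small $t>0$, any residuals $r_\pm$ at $\bar y\pm tv$ satisfy

$$\langle r_+-r_-,v\rangle\ge\mathcal L^2([|g^*|<t]),$$

which is not $O(t)$. The residual map is thus neither differentiable nor Lipschitz continuous at the solution.

## 6. Computational issues

### 6.1. Cost of an iteration

The Newton direction is $d_n=z-r_n$, where $z,z'\in H^1_0(D)$ solve

$$\begin{pmatrix}-\Delta&w_n\\-I&-\Delta\end{pmatrix}\begin{pmatrix}z\\z'\end{pmatrix}=\begin{pmatrix}0\\-r_n\end{pmatrix}.$$

The operator is that of [1, (37)] after elimination of the control. The solution also provides $Sd_n=z'$, and two Poisson equations give $Su_n$ and $Sr_n$.

If a basis $(v_i)$ of $W_{n+1}$ is stored together with the functions $Sv_i$, then the restriction of $\Psi$ and its subgradients $(\langle y,v_i\rangle-\langle u,Sv_i\rangle)_i$ are evaluated by quadrature alone. Given a final tolerance $\delta$, the search may be stopped once the projection of the residual onto $W_{n+1}$ has norm at most $\delta/2$. At that point either $\|r_{n+1}\|\le\delta$ or (12) holds.

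Under (A1) and (A2) the storage can be kept bounded. One restarts the algorithm from the current pair as soon as $\|r_n\|\le\min(\|r_0\|,1/2)^2$. Since $N$ does not depend on the starting point, every cycle has at most $N$ iterations, and every search space has dimension at most $2N$. This rule requires no knowledge of $N$ or $Z$.

### 6.2. Concluding remarks

The estimates concern the modified method, not the unit step iteration of [1]. They count iterations, and hence linear differential equations solved, but not the quadratures within a search. The value of $N$ given by the proof is large, and we report no numerical tests. If $\varepsilon=0$ and $g^*$ vanishes on a set of positive measure, as in the second example of [1], then (A1) fails and only the first assertion of Theorem 8 applies.
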